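# Comparing the Relative Future: The Price of Shared-Prefix Preferences in Multi-turn RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

REFUEL trains a dialogue policy by forking a conversation, completing both branches, and regressing on the difference of their rewards. It is tempting to replace this difference with a direct comparison of the branches, which would remove the reward model and admit optimizers such as DPO. We determine what this substitution costs, up to absolute constants, for every preference function and every horizon $H\ge3$. The worst-case loss of a policy on which training can settle is $\Theta(\min\{1,\omega\sqrt H+\chi H\})$. Here $\omega$ is the largest sum of preference margins around a triangle, and $\chi$ is their largest $4\times4$ Pfaffian. For a Bradley–Terry rater with reward range $\beta$, the loss is $\Theta(\min\{1,\beta^2\sqrt H\})$. It rises to $\Theta(\min\{1,\beta^2H\})$ if both branches receive the same user questions. Unless the feedback is exactly a difference of utilities in expectation, long dialogues admit complete collapse: exact training turns a nearly perfect policy into a nearly worst one.

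## 1 Introduction

Multi-turn RLHF must assign credit to individual responses when only whole conversations can be judged. REFUEL (Gao et al., 2024a) does this without a critic. It samples two responses at a shared prefix and rolls each out to the end. We call the resulting conversations *siblings*. Their reward difference is an unbiased estimate of a difference of $Q$-values, and least squares on this target improves the policy.

Gao et al. suggest that sibling rollouts can carry any pairwise single-turn method to the multi-turn setting. Their experiments include a version of DPO (Rafailov et al., 2023) trained on such pairs, but their guarantee concerns regression on reward differences only. A rater, on the other hand, usually reports which conversation is better. We therefore ask: *how much is lost by comparing siblings instead of subtracting their rewards?*

It is known that winning more often differs from earning more on average. One might expect to pay for this mismatch once, as a change of objective. However, each prefix is trained against its own opponent, so there need not be any common objective. We show that the mismatch has two parts. One acts as a small distortion of the user and accumulates like a random walk. The other is cyclic and accumulates linearly. We make three contributions.

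**1. We give matching bounds for every preference function.** The loss is governed by two explicit quantities, $\omega$ and $\chi$ (Theorem 1). The lower bound applies to squared loss, to DPO, and to other updates that follow the pairwise winner. A regression algorithm attains the upper bound under assumptions like those of REFUEL (Theorem 3).

**2. We prove an all-or-nothing law.** Either the loss is zero at every horizon, or training can collapse completely (Theorem 2). Every Bradley–Terry rater falls in the second case.

**3. We compute the loss for common forms of feedback.** If feedback is a function of the reward difference, its cubic part costs $\sqrt H$ and all further nonlinearity costs $H$ (Theorem 4). If the siblings share the user's questions, the cubic part costs $H$ as well (Theorem 5).

## 2 Preliminaries

An *instance* is a finite dialogue MDP with $H$ turns. The state $s_h$ is the transcript so far, and $s_1$ is a random prompt. The assistant chooses one of at most $Y$ responses $y_h$, and a random user message then produces $s_{h+1}$. We allow a closing message after $y_H$, which amounts to one extra turn in the model of Gao et al. (2024a). We write $d_h^\pi$ for the law of $s_h$ under a policy $\pi$.

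Each complete conversation has an *outcome* in a set $\mathcal O$. The outcome contains whatever the rater cares about, and may be a reward or the whole transcript. A *lottery* is a finitely supported distribution on $\mathcal O$. Let $p^\pi(s)$ be the lottery obtained by running $\pi$ from $s$, and let $p^\pi(s,y)$ be the lottery when the first response is $y$.

**Feedback.** Comparing outcomes $o,o'$ returns a signal $z$ with finite variance and mean $\Phi(o,o')=-\Phi(o',o)$. For binary labels, $\Phi$ is proportional to $2\Pr(o\succ o')-1$. We assume that $\Phi$ attains a positive maximum, and rescale so that

$$|\Phi|\le1,\qquad \Phi(\top,\bot)=1\ \text{ for some }\top,\bot\in\mathcal O.$$

Functions of outcomes extend linearly to lotteries in each argument. Let $B_v$ be the lottery that gives $\top$ with probability $v$ and $\bot$ otherwise, so that $\Phi(B_{v'},B_v)=v'-v$. We measure performance by

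$$\Phi(\pi^*,\pi)=\mathbb E_{s_1}\Phi\big(p^{\pi^*}(s_1),p^\pi(s_1)\big),\qquad \mathrm{Gap}(\pi)=\max_{\pi^*}\Phi(\pi^*,\pi).$$

**Sibling training.** Draw $s\sim d_h^{\pi_t}$ and independent $y,y'\sim\pi_t(\cdot|s)$. Complete both branches independently with $\pi_t$ and compare them. With $z$ as its target, the REFUEL update is

$$\pi_{t+1}=\arg\min_\pi\ \mathbb E\left(\frac1\eta\Big(\ln\frac{\pi(y|s)}{\pi_t(y|s)}-\ln\frac{\pi(y'|s)}{\pi_t(y'|s)}\Big)-z\right)^2.\tag{1}$$

Define $A^\pi(s,y)=\Phi(p^\pi(s,y),p^\pi(s))$. We call $\pi$ **stable** if $A^\pi(s,y)\le0$ for all $s,y$. This means that no response beats the policy's own choice at any prefix.

**Lemma 1.** *Stable policies exist. For fully supported $\pi_t$, the unrestricted minimizer of (1) is $\pi_{t+1}\propto\pi_t\exp(\eta A^{\pi_t})$. If these iterates converge, their limit is stable.*

At a state with two responses, call $\Phi(p^{\pi_t}(s,y),p^{\pi_t}(s,y'))$ the *margin* of $y$. An update is *sign-following* if it adds $F(\text{margin})$ to the log-odds of $y$, for a fixed odd, strictly increasing $F:(-1,1)\to\mathbb R$. Update (1) has $F(x)=\eta x$. Exact iterated DPO with reference $\pi_t$ is also sign-following, since it adds a multiple of the logit of the win probability.

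### 2.1 The Limitation of Hard Labels

Suppose $z$ is the sign of the reward difference. Fix a small $\varepsilon>0$ and consider three lotteries:

- $p_1$ pays $1$ with probability $4\varepsilon$, and $\varepsilon$ otherwise.
- $p_2$ pays $1$ with probability $\frac12+\varepsilon$, and $0$ otherwise.
- $p_3$ pays $1-\varepsilon$ surely.

At turn one the assistant takes $p_1$ or continues. At turn two it chooses between $p_2$ and $p_3$. Since $\Phi(p_2,p_3)=2\varepsilon$ and $\Phi(p_1,p_2)=4\varepsilon^2$, the stable policy takes $p_1$. It earns at most $5\varepsilon$ when $1-\varepsilon$ was available.

This is a variant of the nontransitive dice of Steinhaus and Trybuła (1959), and it relies on a discontinuous signal. We next treat all signals, including those that are smooth and almost linear.

## 3 The Price of Sibling Comparisons

Write $\Phi_{ab}=\Phi(a,b)$ and define

$$\omega=\sup_{a,b,c}|\Phi_{ab}+\Phi_{bc}+\Phi_{ca}|,\qquad \chi=\sup_{a,b,c,d}|\Phi_{ab}\Phi_{cd}-\Phi_{ac}\Phi_{bd}+\Phi_{ad}\Phi_{bc}|.$$

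We have $\omega=0$ exactly when $\Phi(o,o')=u(o)-u(o')$ for some $u$. The expression defining $\chi$ is a Pfaffian, and $\chi=0$ exactly when $\Phi$ has rank two.

**Definition 1.** A *$(v^*,v)$-trap* is an instance with one prompt and at most two responses per state, in which:

- some policy has lottery $B_{v^*}$;
- the stable policy is unique and has lottery $B_v$;
- every sign-following update converges to the stable policy from every fully supported initial policy.

The stable policy of a trap has gap at least $v^*-v$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every $\Phi$ and every $H\ge3$.*

*(a) In every instance with $H$ turns, every stable policy satisfies $\mathrm{Gap}(\pi)\le13\,\omega\sqrt H+4\chi H$.*

*(b) There is a $(v^*,v)$-trap with $H$ turns and $v^*-v\ge c\min\{1,\omega\sqrt H+\chi H\}$.*

The two policies in a trap produce only $\top$ and $\bot$. The loss therefore cannot be explained as an attitude towards risk: training simply makes the better outcome less likely. For long horizons it can remove that outcome almost entirely.

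**Theorem 2.** *If $\omega=0$, every stable policy has gap zero. If $\omega>0$, then for every $\varepsilon>0$ there is a $(v^*,v)$-trap with $v^*\ge1-\varepsilon$ and $v\le\varepsilon$.*

The initial policy may be arbitrarily close to the good one, so a strong base model gives no protection.

### 3.1 Intuitive Explanation of the Two Rates

Define

$$u(o)=\Phi(o,\bot),\qquad w(o)=\Phi(\top,o)+\Phi(o,\bot),$$

$$R(o,o')=\Phi(o,o')-u(o)w(o')+w(o)u(o').$$

**Lemma 2.** *We have $u(\top)=w(\top)=w(\bot)=1$ and $u(\bot)=0$, and $R$ vanishes if either argument is $\top$ or $\bot$. With $\omega_0=\sup|w-1|$ and $\chi_0=\sup|R|$,*

$$\omega_0\le\omega\le6\omega_0+3\chi_0,\qquad \chi_0\le\chi\le15\chi_0.$$

Give each lottery with $w(p)>0$ the *score* $\rho(p)=u(p)/w(p)$. Then

$$\Phi(p,q)=w(p)w(q)\big(\rho(p)-\rho(q)\big)+R(p,q).\tag{2}$$

Suppose first that $R=0$ and $\omega$ is small. Training then selects the response with the highest score. When the user randomizes, the scores of the branches are averaged with their probabilities multiplied by $w$. Training thus plans for a user whose probabilities are wrong by a factor $1\pm O(\omega)$ at each turn. Over $H$ turns these errors amount to $O(\omega\sqrt H)$ in total variation, as for $H$ slightly biased coins.

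The term $R$ allows a lottery to beat another whose score is higher by about $\chi$. A dialogue can offer such a trade every three turns, which costs $\chi H$.

### 3.2 A guarantee under regression error

The upper bound does not require exact updates. It can be attained by training the turns in reverse order.

> **Algorithm 1: Backward sibling training**
>
> Start from the uniform policy. For $h=H,\dots,1$:
>
> 1. Let $\pi_1$ be the current policy. For $t=1,\dots,T$, collect siblings forked at turn $h$ under $\pi_t$, and fit (1) while changing only turn $h$.
> 2. Fix the policy at turn $h$ to $\frac1T\sum_{t=1}^T\pi_t(\cdot|s_h)$.
>
> Return the resulting policy $\hat\pi$.

Our assumptions parallel those of Gao et al. (2024a). Let $f_t=\eta^{-1}\ln(\pi_{t+1}/\pi_t)$.

**Assumption 1.** At every $h$ and $t$, we have $|f_t(s,y)-f_t(s,y')|\le K$ everywhere, and under the training distribution,

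$$\mathbb E\big(f_t(s,y)-f_t(s,y')-A^{\pi_t}(s,y)+A^{\pi_t}(s,y')\big)^2\le\epsilon.$$

**Assumption 2 (Coverage).** At every $h$ and $t$, $\ d_h^{\pi^*}(s)\pi^*(y|s)\le C\,d_h^{\pi_t}(s)\pi_t(y|s)$ for all $s,y$.

**Theorem 3.** *Under Assumptions 1 and 2, with $\eta=\sqrt{8\ln Y/(K^2T)}$,*

$$\Phi(\pi^*,\hat\pi)\le13\,\omega\sqrt H+4\chi H+4H\left(K\sqrt{\frac{\ln Y}{2T}}+\sqrt{\frac{C\epsilon}2}\right).$$

The last term has the form of the REFUEL guarantee. The first two are the cost of using comparisons.

### 3.3 Feedback that depends on a reward difference

Let outcomes be rewards in $[0,1]$, and let $J(\pi)$ be the expected reward. Suppose $\Phi(r,r')=\psi(r-r')$ for a *link* $\psi$, meaning an odd nondecreasing function with $\psi(1)=1$. Take $\top=1$ and $\bot=0$. Let $\nu_k$ be the uniform distance on $[-1,1]$ from $\psi$ to the polynomials of degree at most $k$.

The *reward loss* of $\psi$ is the supremum of $\max_{\pi^*}J(\pi^*)-J(\pi)$ over instances with $H$ turns and stable policies $\pi$.

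**Theorem 4.** *For every link and every $H\ge3$, the reward loss is $\Theta(\min\{1,\nu_1\sqrt H+\nu_3H\})$, with absolute constants.*

A random user is essential here. Suppose the user is deterministic and $\psi(x)>0$ for $x>0$. By backward induction, a stable policy then earns the largest available reward surely from every state.

## 4 Consequences for Two Training Settings

Gao et al. (2024a) train both with a simulated user and with pre-sampled questions. Table 1 gives the reward loss in each setting.

| Signal | Independent user replies | Shared questions |
|---|---|---|
| Reward difference | $0$ | $0$ |
| Sign of the reward difference | $1$ | $1$ |
| One Bradley–Terry label | $\beta^2\sqrt H$ | $\beta^2H$ |
| Best link from $m$ Bradley–Terry labels | $\beta^{m+1}H$ | $\beta^{m+1}H$ |
| Difference rounded to a multiple of $1/L$ | $H/L$ | $H/L$ |

**Table 1.** An entry $x$ means $\Theta(\min\{1,x\})$. The fourth row assumes odd $m\ge3$ and $\beta\le1$, and its constants depend on $m$. All entries are proved in Appendix E.

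### 4.1 Setting one: the user replies to each branch independently

A Bradley–Terry label is $\pm1$ with mean $\tanh(\beta(r-r')/2)$. Given $m$ independent labels for a pair, we may use as the signal any function of them whose mean is a link.

**Corollary 1.** *With one label per pair, the reward loss is $\Theta(\min\{1,\beta^2\sqrt H\})$. For fixed odd $m\ge3$ and $\beta\le1$, the best reward loss with $m$ labels is $\Theta(\min\{1,\beta^{m+1}H\})$. For fixed $\beta$, keeping the loss below a sufficiently small constant takes $m=\Theta(\log H)$ labels.*

Thus three labels reduce the loss in short dialogues, but they reach constant loss at the same order of horizon as one label, $H\asymp\beta^{-4}$.

### 4.2 Setting two: both branches receive the same questions

Now suppose the user's messages are drawn in advance and revealed one at a time, and both siblings receive the same ones. Define margins, $A^\pi$ and stability by the expected signal under this coupling. The gap is defined as before.

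**Theorem 5.** *With shared questions, the worst gap of a stable policy is $\Theta(\min\{1,\omega H\})$. For a link, the reward loss is $\Theta(\min\{1,\nu_1H\})$.*

Sharing randomness leaves the mean of a reward difference unchanged and is a standard way to reduce variance. With Bradley–Terry labels, it shortens the horizon at which constant loss appears from $\beta^{-4}$ to $\beta^{-2}$.

### 4.3 Avoiding the loss

**Fork less often.** Suppose forks occur at $k$ turns, including the first, and each comparison trains the whole segment up to the next fork. Treating a plan for a segment as one response, Theorem 1(a) applies with $k$ in place of $H$. For $k=1$, stable policies have gap zero by definition.

**Make the signal linear in expectation.** Collect Bradley–Terry labels until one disagrees with the first. If the initial run has length $N$, output the first label times $\sum_{j\le N}1/j$. This is inverse binomial sampling (DeGroot, 1959). If $q$ is the win probability, the mean is $\sum_j(q^j-(1-q)^j)/j=\beta(r-r')$. The expected number of labels is at most $1+2\cosh\beta$. So the logarithm in Corollary 1 concerns the largest number of labels per pair, not the average.

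## 5 Related Work

**Preference-based RLHF.** Update (1) comes from REBEL and REFUEL (Gao et al., 2024b; 2024a), and our treatment of regression error follows theirs. Work on general preferences seeks a policy with gap zero (Dudík et al., 2015; Munos et al., 2023; Swamy et al., 2024). Shani et al. (2024) obtain equilibrium guarantees for dialogue by comparing against a conversation drawn independently from the start. Colaço Carr et al. (2026) note that optimizing Bradley–Terry win probabilities differs from optimizing reward. Gölz et al. (2025) bound a related single-turn loss for heterogeneous raters. We know of no earlier horizon-dependent bounds for stable policies under sibling comparisons.

**Dynamic choice.** The qualitative phenomenon has a long history. Our $\Phi$ is a skew-symmetric bilinear utility (Fishburn, 1982), the score $\rho$ is a weighted utility (Chew, 1983), and stability is a form of consistent planning (Strotz, 1955). Departures from expected utility are known to cause dynamic inconsistency and dominated choices (Hammond, 1988; Seidenfeld, 1988). The closest analogues of Theorem 2 are McKelvey's (1976) agenda theorem for majority voting and Dillenberger's (2010) result that gradual resolution can bring a lottery's value close to its worst prize for certain preferences. The cycle behind Theorem 5 is familiar from regret theory (Loomes and Sugden, 1982). Triangle sums appear in HodgeRank (Jiang et al., 2011), and the $\sqrt H$ variation of bounded martingales in Mertens and Zamir (1977). Our contribution is the order of the loss for every $\Phi$ and $H$, together with complete collapse for every $\Phi$ with $\omega>0$.

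## 6 Conclusion and Limitations

Sibling comparisons are safe at all horizons exactly when their mean is a difference of utilities. Otherwise their worst-case cost is determined by triangles and quadruples of outcomes.

The hard instances are constructed, the constants are not optimized, and we have not measured the effect on language models. The upper bound covers stable policies and Algorithm 1. It does not cover runs that update all turns simultaneously and fail to converge. We also do not treat a KL penalty towards a fixed reference, or rules that compare larger groups of rollouts.

## A Proofs of Theorems 1(a) and 3

Both results follow from the next lemma. Theorem 1(a) is the case $G=0$.

**Lemma 3.** *For any $\pi,\pi^*$, let $g(s)=\max\{0,\mathbb E_{y\sim\pi^*(\cdot|s)}A^\pi(s,y)\}$ and $G=\sum_h\mathbb E_{s\sim d_h^{\pi^*}}g(s)$. Then*

$$\Phi(\pi^*,\pi)\le13\,\omega\sqrt H+4\chi H+4G.$$

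To prove Theorem 3, fix a turn $h$ and a state $s$ at that turn. Later turns are frozen while turn $h$ is trained. Hence $p^{\pi_t}(s,y)=p^{\hat\pi}(s,y)$, and $p^{\hat\pi}(s)$ is the average of the lotteries $p^{\pi_t}(s)$. Bilinearity gives $A^{\hat\pi}(s,y)=\frac1T\sum_tA^{\pi_t}(s,y)$.

Let $\tilde f_t=f_t-\mathbb E_{y\sim\pi_t}f_t$. Then $\pi_{t+1}=\pi_te^{\eta\tilde f_t}/Z_t$, and Hoeffding's lemma gives $\ln Z_t\le\eta^2K^2/8$. At the state $s$,

$$\eta\,\mathbb E_{y\sim\pi^*}\tilde f_t=\mathrm{KL}(\pi^*\|\pi_t)-\mathrm{KL}(\pi^*\|\pi_{t+1})+\ln Z_t.$$

Since $\pi_1(\cdot|s)$ is uniform, summing gives $\frac1T\sum_t\mathbb E_{y\sim\pi^*}\tilde f_t\le K\sqrt{\ln Y/(2T)}$ at every such $s$.

The error $\tilde f_t-A^{\pi_t}$ has mean zero under $\pi_t(\cdot|s)$. By Assumption 1, its mean square under the training distribution is at most $\epsilon/2$. By Assumption 2 and Cauchy–Schwarz, its mean absolute value under $d_h^{\pi^*}$ and $\pi^*$ is at most $\sqrt{C\epsilon/2}$. Therefore $G\le H\big(K\sqrt{\ln Y/(2T)}+\sqrt{C\epsilon/2}\big)$, and Lemma 3 completes the proof. ∎

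### A.1 Proof of Lemma 3

Assume $\omega\sqrt H\le1/2$, since otherwise the claim is trivial. Every lottery then has $w\ge1/2$, $|\rho|\le2$ and $|\rho-u|=|\rho||1-w|\le2\omega$.

Draw a conversation from $\pi^*$. Put $p_h=p^\pi(s_h)$, where $p_{H+1}$ is the point mass at the final outcome. Let $\rho_h=\rho(p_h)$ and $\Delta_h=\rho_{h+1}-\rho_h$. Bilinearity gives $\mathbb E[\Phi(p_{h+1},p_h)\mid s_h]\le g(s_h)$. By (2),

$$\mathbb E[w(p_{h+1})\Delta_h\mid s_h]\le2(g(s_h)+\chi).$$

Since $|w-1|\le\omega$,

$$\mathbb E[\Delta_h\mid s_h]\le b_h:=\omega\,\mathbb E\big[|\Delta_h|\mid s_h\big]+2(g(s_h)+\chi).$$

Let $b=\sum_h\mathbb Eb_h$ and $S=\sum_h\mathbb E\Delta_h^2$. We use the identity

$$\Delta_h^2=(2-\rho_{h+1})^2-(2-\rho_h)^2+2(2-\rho_h)\Delta_h.$$

Because $0\le2-\rho_h\le4$ and $b_h\ge0$, taking expectations and summing gives $S\le16+8b\le(4+b)^2$. By Cauchy–Schwarz,

$$b\le\omega\sqrt{HS}+2(G+\chi H)\le4\omega\sqrt H+\tfrac12b+2(G+\chi H).$$

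Thus $\mathbb E[\rho_{H+1}-\rho_1]\le b\le8\omega\sqrt H+4(G+\chi H)$.

Finally, the triangle $o,o',\bot$ gives

$$|\Phi(o,o')-u(o)+u(o')|\le\omega.\tag{3}$$

Hence $\Phi(\pi^*,\pi)\le\mathbb E[u(p_{H+1})-u(p_1)]+\omega\le b+5\omega$. ∎

### A.2 Proof of Lemma 2

The values at $\top$ and $\bot$ follow by substitution. The quantity $w(o)-1$ is the triangle sum of $(\top,o,\bot)$, and $R(o,o')$ is the Pfaffian of $(o,o',\top,\bot)$. So $\omega_0\le\omega\le3$ and $\chi_0\le\chi\le3$.

The definition of $R$ and $|u|\le1$ give $|\Phi(o,o')-u(o)+u(o')|\le2\omega_0+\chi_0$. Summing around a triangle bounds $\omega$.

The kernel $\Phi-R$ has rank two, so its $4\times4$ Pfaffians vanish. Its entries have magnitude at most $4$. Replacing it by $\Phi$ changes each of the three products in a Pfaffian by at most $5\chi_0$, so $\chi\le15\chi_0$. ∎

### A.3 Proof of Lemma 1

Given the policy at later turns, $M(y,y')=\Phi(p^\pi(s,y),p^\pi(s,y'))$ is a skew-symmetric matrix game, which has value zero. Choosing a minimax strategy at every state, from the last turn backwards, gives a stable policy.

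The conditional mean of $z$ in (1) is $M(y,y')$ for $\pi=\pi_t$. The residual $M(y,y')-A^{\pi_t}(s,y)+A^{\pi_t}(s,y')$ has mean zero in each response separately. It is therefore orthogonal to every function $f(y)-f(y')$, which identifies the minimizer.

Suppose $\pi_t\to\pi$ and $A^\pi(s,y)>0$. Since $A^\pi(s,\cdot)$ has mean zero under $\pi$, some $y'$ has $\pi(y'|s)>0$ and $A^\pi(s,y')\le0$. As $A^{\pi_t}\to A^\pi$, the update forces $\pi_t(y|s)/\pi_t(y'|s)\to\infty$, a contradiction. ∎

## B Proofs of Theorems 1(b) and 2

In our instances, every decision is between *exit* and *continue*. After an exit, the remaining turns have a single response, and the user's messages draw the outcome from a prescribed lottery. All prescribed lotteries give $\bot$ positive probability, so all margins lie in $(-1,1)$.

**Lemma 4.** *Suppose exit has a positive margin at every decision state under the policy that always exits. Then this is the unique stable policy, and every sign-following update converges to it from every fully supported policy.*

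We need one family of lotteries. Fix $0<a\le1/8$. For $o\in\mathcal O$ and $v\in[2a,1-2a]$, let

$$L_o(v)=a\delta_o+(1-a)B_{\tilde v},\qquad \tilde v=v+\frac a{1-a}\big(vw(o)-u(o)\big),$$

where $\delta_o$ is the point mass at $o$. Since $|vw(o)-u(o)|=|v\Phi(\top,o)-(1-v)\Phi(o,\bot)|\le1$, we have $\tilde v\in(0,1)$. Substitution and Lemma 2 give

$$\rho(L_o(v))=v,\qquad w(L_o(v))=1+a(w(o)-1)\in[\tfrac58,\tfrac98],$$

$$R(L_o(v),L_{o'}(v'))=a^2R(o,o').$$

Also $\rho(B_v)=v$, $w(B_v)=1$ and $R(B_v,\cdot)=0$.

**The cycle.** Suppose $\chi_0>0$. Choose $o,o'$ with $\chi_1:=R(o,o')\ge\chi_0/2$, and let $0<\gamma\le a^2\chi_1/4$. A block at level $v$ consists of three turns, whose exit lotteries are, in order,

$$B_v,\qquad L_o(v-\gamma),\qquad L_{o'}(v+2\gamma).$$

Continuing through all three leads to the block at level $v+\gamma$. The dialogue starts at level $v_0$. Continuing through $n$ blocks ends it with the lottery $B_{v_0+n\gamma}$.

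By (2), the first lottery beats the second, and the third beats $B_{v+\gamma}$. The second beats the third with margin at least $a^2\chi_1-3\gamma(9/8)^2>0$. By Lemma 4, this is a $(v_0+n\gamma,v_0)$-trap with $3n$ turns, provided $[v_0-\gamma,\ v_0+(n+1)\gamma]\subseteq[2a,1-2a]$.

**The walk.** Suppose $\omega_0>0$. Choose $o$ with $\omega_1:=|w(o)-1|\ge\omega_0/2$. Of $o$ and $\bot$, let $o_-$ be the one with larger $w$ and $o_+$ the other. The numbers $w_\pm=w(L_{o_\pm}(\cdot))$ satisfy $w_--w_+=a\omega_1$. Fix a step $\ell>0$ and a bias $0<\theta\le a\omega_1/3$, and put $\gamma=\ell a\omega_1/10\le\ell$.

A block at level $v$ consists of two turns:

1. Exit gives $B_v$. After continue, the user sends $+$ with probability $(1+\theta)/2$, and $-$ otherwise.
2. Exit gives $L_{o_\pm}(v\pm\ell+\gamma)$. Continue leads to level $v\pm\ell$.

The walk starts at $v_0$ and is stopped at a bounded stopping time. If it stops at level $v$, the dialogue ends with $B_v$.

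At the second turn, exit beats $B_{v\pm\ell}$ by (2). At the first turn, the margin of continue is

$$\frac{1+\theta}2w_+(\gamma+\ell)+\frac{1-\theta}2w_-(\gamma-\ell)\le\frac\ell2\Big(\frac94\theta-a\omega_1\Big)+\frac98\gamma<0.$$

By Lemma 4, this is an $(\mathbb Ev_{\rm end},v_0)$-trap, where $v_{\rm end}$ is the final level of the walk. The construction requires all scores to lie in $[2a,1-2a]$.

**Proof of Theorem 1(b).** Take $a=1/8$, and pad the instances to $H$ turns.

For the cycle, take $n=\lfloor H/3\rfloor$, $v_0=3/8$ and $\gamma=\min\{\chi_1/256,1/(8n)\}$. All scores lie in $[1/4,3/4]$, and $v^*-v=\min\{n\chi_1/256,1/8\}$.

For the walk, take $n=\lfloor H/2\rfloor$, $k=\lceil2\sqrt n\rceil$, $\ell=1/(8k)$, $v_0=1/2$ and $\theta=\min\{\omega_1/24,1/(2\sqrt n)\}$. Stop after $n$ steps, or earlier if the sum $S_j$ of the signs reaches $\pm k$. All scores lie in $[1/4,3/4]$. An early stop requires $|S_j-\theta j|\ge\frac32\sqrt n$, which has probability at most $4/9$ by Kolmogorov's inequality. The expected number of steps is therefore at least $n/2$. Wald's identity and $k\le3\sqrt n$ give

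$$v^*-v\ge\frac{\theta\ell n}2\ge\frac1{48}\min\Big\{\frac{\omega_1\sqrt n}{24},\frac12\Big\}.$$

The better of the two traps loses a constant multiple of $\min\{1,\omega_0\sqrt H+\chi_0H\}$. Lemma 2 converts this into the claimed bound. If $\omega_0=\chi_0=0$, an instance without decisions suffices. ∎

**Proof of Theorem 2.** If $\omega=0$, then $\Phi$ has rank two by (3). So $\chi=0$, and Lemma 3 gives gap zero. Otherwise $\chi_0>0$ or $\omega_0>0$ by Lemma 2. Take $a=1/j$ for an integer $j\ge\max\{8,5/\varepsilon\}$.

If $\chi_0>0$, use the cycle with $v_0=3a$ and $\gamma=(1-6a)/n$. For large $n$ this is a $(1-3a,3a)$-trap.

If $\omega_0>0$, use the walk with $\theta=a\omega_1/3$, $v_0=4a$ and $\ell=a/k$ for an integer $k$. Stop it at levels $3a$ and $1-3a$. It reaches $3a$ with probability at most $((1-\theta)/(1+\theta))^k$, which is at most $a$ for large $k$. Truncate it after enough steps that it is still running with probability at most $a$. All scores lie in $[2a,1-2a]$, and $\mathbb Ev_{\rm end}\ge(1-2a)(1-3a)\ge1-5a$. ∎

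### B.1 Proof of Lemma 4

We argue backwards over the turns. If a stable policy exits at all later decisions, exit has a margin $\mu>0$ at the current state. Then $A^\pi(s,\text{exit})=\mu\,\pi(\text{continue}|s)$, so stability forces exit.

Likewise, if the iterates converge to exit at all later decisions, the current margin converges to $\mu$. Eventually each update adds at least $F(\mu/2)>0$ to the log-odds of exit. ∎

## C Proof of Theorem 4

We use the theorem of Whitney (1959). For every $k$ there is a constant $W_k$ such that any bounded function on a compact interval is within $W_kD$ of a polynomial of degree less than $k$. Here $D$ is the supremum of the magnitudes of its $k$th differences, over equally spaced points in the interval. Below, $\lesssim$ and $\asymp$ hide absolute constants.

**Step 1: $\omega\asymp\nu_1$.** A best approximation of $\psi$ can be taken odd, so $\omega\le3\nu_1$. Conversely, every second difference on $[-1,1]$ has the form

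$$\psi(x-y+t)-2\psi(x-y)+\psi(x-y-t),\qquad x,y\in[0,1-t].$$

This is the sum of $\Phi$ around the cycle $(x+t,\,y,\,x,\,y+t)$, which splits into two triangles. Hence $\nu_1\le2W_2\omega$.

**Step 2: $\nu_3\lesssim\chi_0+\nu_1^2$.** For a link,

$$R(x,y)=\psi(x-y)-\psi(x)\psi(1-y)+\psi(1-x)\psi(y).\tag{4}$$

Take centered second differences with step $t$ in both $x$ and $y$, for $x,y\in[t,1-t]$. The term $\psi(x-y)$ becomes a fourth difference of $\psi$, and every fourth difference on $[-1,1]$ arises in this way. Each product contributes at most $(4\nu_1)^2$, and $R$ contributes at most $16\chi_0$. So $\nu_3\le W_4(16\chi_0+32\nu_1^2)$.

**Step 3: $\chi_0\lesssim\nu_3+\nu_1^2$.** Put $\xi(x)=\psi(x)-x$. Take the best odd linear and cubic approximations, and adjust their linear coefficients so that they equal $1$ at $1$. This shows that $\|\xi\|_\infty\le2\nu_1$, and that $\xi$ is within $2\nu_3$ of a multiple of $x^3-x$.

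Expand (4) in $\xi$. The terms without $\xi$ cancel, and the quadratic terms are at most $8\nu_1^2$ in magnitude. The linear terms are

$$\xi(x-y)-x\,\xi(1-y)-(1-y)\xi(x)+(1-x)\xi(y)+y\,\xi(1-x).$$

Direct expansion shows that this expression vanishes for $\xi(x)=x^3-x$. The magnitudes of its coefficients sum to $3$. Hence $\chi_0\le6\nu_3+8\nu_1^2$.

**Step 4.** Put $X=\omega\sqrt H+\chi H$ and $X'=\nu_1\sqrt H+\nu_3H$. Steps 1–3 and Lemma 2 give $X\lesssim X'+X'^2$ and $X'\lesssim X+X^2$. Therefore $\min\{1,X\}\asymp\min\{1,X'\}$.

The upper bound follows from Theorem 1(a) and

$$J(\pi^*)-J(\pi)\le\Phi(\pi^*,\pi)+2\nu_1.\tag{5}$$

The lower bound follows from Theorem 1(b), because $B_v$ has mean reward $v$. ∎

## D Proof of Theorem 5

**Upper bound.** Inequality (3) holds pointwise, so it holds in expectation under any coupling of the branches. Stability therefore gives $u(p^\pi(s,y))-u(p^\pi(s))\le\omega$ for all $s,y$. Telescope along a conversation drawn from $\pi^*$ and apply (3) once more. This gives $\Phi(\pi^*,\pi)\le(H+1)\omega$.

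**Lower bound.** Suppose $\omega>0$. Choose outcomes $o_i$, $i\in\mathbb Z_3$, with $\sum_i\Phi(o_i,o_{i+1})\ge\omega/2$. Let $\gamma=\min\{\omega/48,1/(2H)\}$ and $v_h=\frac14+(h-1)\gamma$.

The user is silent until the closing message. That message contains a coin with heads probability $1/8$, a uniform $I\in\mathbb Z_3$, and draws $\zeta_h\sim B_{v_h}$ for $h\le H+1$, all independent. The assistant may exit at any turn $h$, and we set $h=H+1$ if it never exits. The outcome is $o_{I+h}$ on heads and $\zeta_h$ on tails.

With a shared closing message, exit at $h$ beats exit at $h+1$ with margin at least $\omega/48-\frac78\gamma>0$. The proof of Lemma 4 shows that the unique stable policy exits at once.

Let $p$ be its lottery and $p^*$ the lottery of never exiting. Then $p^*-p=\frac78H\gamma(\delta_\top-\delta_\bot)$ and $w(p)\ge5/8$, so

$$\Phi(p^*,p)=\tfrac78H\gamma\,w(p)\ge\tfrac12H\gamma\gtrsim\min\{1,\omega H\}.$$

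For a link, the mean rewards differ by $\frac78H\gamma$. The claim about reward loss follows from $\omega\asymp\nu_1$ and (5). ∎

## E Proofs of Corollary 1 and Table 1

By Theorems 4 and 5, it suffices to estimate $\nu_1$ and $\nu_3$. Both vanish for the reward difference. A jump of size $x$ forces $\nu_3\ge x/2$. Hence both are of order $1$ for the sign, and of order $1/L$ for rounding to the nearest multiple of $1/L$.

**One label.** Here $\psi(x)=\tanh(\beta x/2)/\tanh(\beta/2)$, and

$$3\nu_1\ge2\psi(\tfrac12)-\psi(1)=\tanh^2(\beta/4).$$

This settles $\beta>1$. For $\beta\le1$, Taylor expansion gives $\nu_1\asymp\beta^2$ and $\nu_3\lesssim\beta^4$. It remains to note that $\min\{1,\beta^4H\}\le\beta^2\sqrt H$.

**Several labels: upper bound.** Put $\tau=\beta/2$, $t=\tanh(\tau x)$ and $t_0=\tanh\tau$. A link computed from $m$ labels is an odd polynomial in $t$ of degree at most $m$. Every such polynomial is available, because a product of $j$ labels has mean $t^j$. We may thus assume that $m$ is odd.

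Truncate the series $\operatorname{artanh}t=\sum_{j\text{ odd}}t^j/j$ at degree $m$, and divide by its value at $t_0$. The resulting link has

$$\nu_3\le\nu_1\le t_0^{m+1}/(1-t_0^2).$$

This proves all the upper bounds for $m$ labels.

**Several labels: lower bound.** Let $n=m+2$. If a function has $n$th derivative at least $D$ on $[-t_0,t_0]$, its distance from the polynomials of degree $m$ is at least $D(t_0/n)^n$. To see this, take the $n$th difference with step $2t_0/n$. Since $n$ is odd,

$$\operatorname{artanh}^{(n)}(t)=\tfrac{(n-1)!}2\big((1-t)^{-n}+(1+t)^{-n}\big)\ge(n-1)!.$$

If $\nu_1\le1/2$, the best linear approximation of $\psi$ has slope at least $1/2$. Writing it as a function of $t$, with $x=\tau^{-1}\operatorname{artanh}t$, gives

$$\nu_1\ge\frac{(n-1)!}{\beta}\Big(\frac{t_0}n\Big)^n\ge\frac{(t_0/e)^n}{n\beta}.$$

For fixed $m$ and $\beta\le1$, this is of order $\beta^{m+1}$, which gives the entry for shared questions. For fixed $\beta$, a sufficiently small constant loss requires $\nu_1\le H^{-1/2}$, and hence $m=\Omega(\log H)$.

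Finally, consider independent replies with fixed $m\ge3$ and $\beta\le1$. Let $c_m>0$ be a small constant depending on $m$.

If $\nu_1\ge c_m\beta^2$, the loss is at least a constant times $\min\{1,\beta^2\sqrt H\}\ge\min\{1,\beta^{m+1}H\}$.

Otherwise, let $\alpha_1x+\alpha_3x^3$ be the best odd cubic approximation. It is within $3\nu_1$ of $x$, so $|\alpha_1-1|+|\alpha_3|\lesssim c_m\beta^2$. As a function of $t$, it equals

$$\frac{\alpha_1}\tau\operatorname{artanh}t+\frac{\alpha_3}{\tau^3}\operatorname{artanh}^3t.$$

For small enough $c_m$, its $n$th derivative is at least $(n-1)!/(4\tau)$ on $[-t_0,t_0]\subset[-\frac12,\frac12]$. Hence $\nu_3$ is at least a constant times $t_0^n/\tau\asymp\beta^{m+1}$, and Theorem 4 completes the proof. ∎
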